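# Sharp Limits on the Adaptive Gain for Separable Two-Way Wiretap Channels under Mixed Secrecy Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks by how much User 1's secret rate on the two-way wiretap channel (TW-WC) under mixed secrecy can exceed the inner bounds of Chen and Hayashi. We give sharp answers for *separable* channels. In such a channel, User 2's output is independent of the other outputs given the inputs, and the eavesdropper's likelihood factors across the two inputs. Let $C_{\rm S}$ be the Shannon capacity of the forward link, $\Gamma$ the non-adaptive secrecy capacity, and $\Sigma$ the largest information that the return link can carry given the eavesdropper's output. For separable channels, the Chen–Hayashi bounds give at most $\Gamma+\Sigma$. We prove that no adaptive code exceeds $\Gamma+\frac23(C_{\rm S}-\Gamma+\Sigma)$, and that erasure channels approach the smaller of this value and $C_{\rm S}$. If, in addition, $\Gamma=0$ and User 2's signal reaches only the eavesdropper, the limit drops to $C_{\rm S}/2$. An explicit family attains this limit up to $O(\log C_{\rm S})$. Finally, the two-thirds bound fails without the factorization. For every $\epsilon>0$, we construct a channel with no return link on which non-adaptive codes achieve at most $\epsilon$, while an adaptive code achieves $(1-\epsilon)C_{\rm S}$ with zero error and perfect secrecy. All the examples use large alphabets.

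**Index Terms**—two-way wiretap channel, one-sided secrecy, adaptive coding, dependence balance, cooperative jamming.

## I. Introduction

In Shannon's two-way channel [1], each user may choose its next input according to what it has received. The value of this adaptation is not known in general. The question persists when an eavesdropper is added, as in the wiretap channel of Wyner [2] and of Csiszár and Körner [3]. Adaptation can then create secrecy where there was none: Maurer [4] showed that public feedback can help even against an eavesdropper whose channel is the better one.

Non-adaptive codes for the two-way wiretap channel (TW-WC) were studied in [5], [6], and adaptive codes based on secret keys in [7], [8], [9]. Protecting only one of the two messages was considered in [10]. Under the strong form of this mixed constraint, Chen and Hayashi [11] derived a non-adaptive inner bound and a key-exchange inner bound. They showed that, within their scheme, User 2 need not adapt, and that the two bounds have the same maximum sum-rate for each feasible input distribution. Their subsequent paper [12] separates adaptive from non-adaptive codes on a family of binary channels with noiseless cross-links.

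Less is known about the limits of adaptation. He and Yener [13] gave an outer bound for the TW-WC and showed that ignoring feedback can cause an unbounded loss on Gaussian channels. Czap, Prabhakaran, Fragouli and Diggavi [14] found the secret-message capacity of the erasure wiretap channel with public acknowledgements. Their converse is specific to erasures.

In this paper, we bound the room left above the regions of [11], and we construct channels that fill it. The notation is defined in Section II.

1. On every separable channel, adaptation adds at most $\frac23(C_{\rm S}-\Gamma+\Sigma)$ to the non-adaptive secrecy capacity $\Gamma$. The bound is sharp (Theorem 1). In particular, with a public return link, adaptation closes at most two thirds of the gap to the Shannon capacity.
2. Suppose that the channel is separable, that $\Gamma=0$, and that User 2's signal reaches only the eavesdropper. Then the sharp fraction is one half (Theorem 2). In the matching example, User 2 merely repeats the symbol it last received.
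3. For a non-separable eavesdropper, the secret rate can rise from arbitrarily near zero to an arbitrarily large fraction of the Shannon capacity, even without a return link (Theorem 3).

To our knowledge, the two upper bounds and the last two constructions are new. The first upper bound uses the dependence-balance idea of Hekstra and Willems [15], together with a monotonicity property familiar from key agreement [4], [16]. The code that meets it is the scheme of [14] with an additional key. Forwarding a noisy observation is familiar from the relay–eavesdropper channel [17], and hiding a genuine symbol among decoys recalls Rivest's chaffing [18]. The last construction uses the inner-product estimate of Chor and Goldreich [19].

Section II gives the model and two preliminary lemmas. Section III evaluates non-adaptive codes and the bounds of [11] on separable channels. Sections IV and V treat adaptive codes with and without a return link. Section VI compares the bounds, and Section VII concludes. The appendices prove three of the lemmas.

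## II. Channel Model and Preliminaries

### A. Formulation

A TW-WC is a memoryless channel $P_{Y_1Y_2Z|X_1X_2}$ with finite alphabets. User $i$ sends $X_i$ and receives $Y_i$, and the eavesdropper, Eve, receives $Z$. Logarithms are natural, and $[q]=\{1,\ldots,q\}$.

User $i$ holds a variable $\omega_i$ consisting of a uniform message $M_i$ of rate $R_i$ and private randomness. The variables $\omega_1$ and $\omega_2$ are independent, and may be taken to be finite. We consider two classes of encoders.

- An *adaptive* encoder computes $X_{i,t}$ from $(\omega_i,Y_i^{t-1})$.
- A *non-adaptive* encoder computes $X_i^n$ from $\omega_i$.

User $i$ decodes from $(M_i,X_i^n,Y_i^n)$. Strong mixed secrecy requires that the error probability and $I(M_1;Z^n)$ both tend to zero. Let $C_{\rm A}$ and $C_{\rm N}$ be the suprema of the achievable $R_1$ over adaptive and non-adaptive codes, with no requirement on $R_2$. Our upper bounds use only $I(M_1;Z^n)=o(n)$, so they also hold under weak secrecy.

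Following [11], let $\mathcal Q$ be the set of distributions $P=P_{V_1}P_{V_2}P_{X_1|V_1}P_{X_2|V_2}$, and put
$$
\begin{aligned}
A(P)&=I(V_1;Y_2|X_2),& B(P)&=I(V_2;Y_1|X_1),\\
C(P)&=I(V_1;Z),& E(P)&=I(V_1,V_2;Z).
\end{aligned}
$$
We use three channel parameters:
$$
\begin{aligned}
C_{\rm S}&:=\max_{x_2}\max_{P_{X_1}}I(X_1;Y_2|X_2=x_2),\\
\Gamma&:=\sup_{P\in\mathcal Q}\,[A(P)-C(P)],\\
\Sigma&:=\max_{x_1}\max_{P_{X_2}}I(X_2;Y_1|Z,X_1=x_1).
\end{aligned}\tag{1}
$$
The first is the capacity from User 1 to User 2 without secrecy. The third vanishes if the return link is public or absent.

A superscript $(n)$ refers to the channel obtained by treating $n$ uses as one. Both regions of [11] contain the constraint $R_1\le A(P)+B(P)-E(P)$. Hence
$$
R_{\rm K}:=\sup_n\frac1n\sup_{P\in\mathcal Q^{(n)}}[A(P)+B(P)-E(P)]\tag{2}
$$
bounds $R_1$ in those regions and in all their multi-letter extensions. It does so even if the strict feasibility conditions of [11] are dropped.

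We call a TW-WC **separable** if there are nonnegative functions $\alpha,\beta$ such that
$$
P_{Y_1Y_2Z|X_1X_2}=P_{Y_2|X_1X_2}\,P_{Y_1Z|X_1X_2},\tag{3}
$$
$$
P_{Z|X_1X_2}(z|x_1,x_2)=\alpha(z,x_1)\,\beta(z,x_2).\tag{4}
$$
Condition (4) holds whenever Eve hears the two users over orthogonal channels, and whenever her output includes $X_2$. For example, every wiretap channel with independent noises and a public feedback link is separable. The adder $Z=X_1+X_2$ is not.

We call a TW-WC a **jamming channel** if $Y_1$ is constant and
$$
P_{Y_2Z|X_1X_2}=P_{Y_2|X_1}\,P_{Z|X_1X_2}.\tag{5}
$$
In this case User 2's signal reaches only Eve, and $\Sigma=0$.

### B. Preliminaries

We use the wiretap coding theorem in the following form.

**Lemma 1** ([3], with strong secrecy from [20], [21]). *For a discrete memoryless channel $P_{\tilde Y\tilde Z|U}$ and any $P_U$, every nonnegative rate below $I(U;\tilde Y)-I(U;\tilde Z)$ is achievable with vanishing error probability and vanishing total leakage.*

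We apply it to *rounds*. A round takes a symbol $U$ at User 1, occupies $\ell$ channel uses, and leaves $\tilde Y$ with User 2 and $\tilde Z$ with Eve. If the rounds form a memoryless channel, then
$$
C_{\rm A}\ge \frac1\ell\,[I(U;\tilde Y)-I(U;\tilde Z)].\tag{6}
$$

The next lemma says that, under (4), Eve's observation creates no dependence between the users.

**Lemma 2.** *Assume (4). Let $X_1$ be a function of $F$ and $X_2$ a function of $G$, and let $(F,G,O)-(X_1,X_2)-Z$ be a Markov chain. Then*
$$
I(F;G|O,Z)\le I(F;G|O).
$$

*Proof:* See Appendix A. ∎

## III. Non-Adaptive Coding

For a non-adaptive code, $(M_1,X_1^n)$ is independent of $(M_2,X_2^n)$. Fano's inequality and the secrecy condition give
$$
nR_1\le I(M_1;Y_2^n|X_2^n)-I(M_1;Z^n)+o(n).
$$
Thus every TW-WC satisfies
$$
C_{\rm N}\le\sup_n \Gamma^{(n)}/n.\tag{7}
$$
On separable channels, the right-hand side is a single-letter quantity.

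**Lemma 3.** *On a separable TW-WC, $C_{\rm N}=\Gamma$ and $R_{\rm K}\le\Gamma+\Sigma$. Moreover, for every $n$, every fixed $x_2^n$ and every $P_{UX_1^n}$,*
$$
I(U;Y_2^n|X_2^n=x_2^n)-I(U;Z^n|X_2^n=x_2^n)\le n\Gamma.\tag{8}
$$

*Proof:* *Step 1: One channel use.* Fix $P\in\mathcal Q$. By Lemma 2, the independent pairs $(V_1,X_1)$ and $(V_2,X_2)$ remain independent given $Z$. Therefore
$$
I(V_1;Z)=I(V_1;Z|X_2),\qquad I(V_2;Z|V_1)=I(V_2;Z)=I(V_2;Z|X_1).
$$
The first identity expresses $A(P)-C(P)$ as an average over $x_2$. Since constant $X_2$ is allowed in $\mathcal Q$,
$$
\Gamma=\max_{x_2}\sup_{P_{UX_1}}[I(U;Y_2|X_2=x_2)-I(U;Z|X_2=x_2)].\tag{9}
$$
The second identity gives
$$
\begin{aligned}
A(P)+B(P)-E(P)&=A(P)-C(P)+I(V_2;Y_1|X_1)-I(V_2;Z|X_1)\\
&\le\Gamma+I(V_2;Y_1|Z,X_1)\le\Gamma+\Sigma.
\end{aligned}\tag{10}
$$

*Step 2: Several channel uses.* Fix $x_2^n$, and put $O_t=(Y_2^{t-1},Z_{t+1}^n)$. Telescoping, as in [3], gives
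$$
I(U;Y_2^n)-I(U;Z^n)=\sum_{t=1}^n[I(U;Y_{2,t}|O_t)-I(U;Z_t|O_t)].
$$
Since $(U,O_t)-X_{1,t}-(Y_{2,t},Z_t)$ is a Markov chain, each term is at most $\Gamma$ by (9). This proves (8).

The $n$-fold channel is separable, so (8) and (9) give $\Gamma^{(n)}\le n\Gamma$. For fixed $x_1^n$, we also have
$$
I(X_2^n;Y_1^n|Z^n)\le\sum_t[H(Y_{1,t}|Z_t)-H(Y_{1,t}|X_{2,t},Z_t)]\le n\Sigma,
$$
so $\Sigma^{(n)}\le n\Sigma$.

*Step 3: Conclusion.* Applying (10) to the $n$-fold channel gives $R_{\rm K}\le\Gamma+\Sigma$, and (7) gives $C_{\rm N}\le\Gamma$. Lemma 1 with a constant $X_2$ gives $C_{\rm N}\ge\Gamma$ by (9). ∎

## IV. Adaptive Coding with a Return Link

We first describe the channels that meet the two-thirds bound, and then prove the bound.

### A. Code construction I

Fix positive integers $g,\sigma$ and a real number $c>0$. Let $q$ be a large prime, and put $p=c/\log q$.

*Channel:* User 1 sends a packet in $\mathbb F_q$ and a symbol in $[g]$. User 2 sends a bit and a symbol in $[\sigma]$.

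- Each of the two symbols reaches the other user noiselessly and is hidden from Eve.
- The bit reaches both User 1 and Eve.
- The packet reaches User 2 with probability $p$ and, independently, Eve with probability $p$. Otherwise it is erased.

This channel is separable. The two erasure links have the same law, so (1) and (9) give
$$
\Gamma=\log g,\qquad \Sigma=\log\sigma,\qquad C_{\rm S}=\Gamma+c.
$$

*Parameters:* Put
$$
\lambda=\min\{c,\tfrac23(c+\Sigma)\},\qquad \nu=\lceil\log q\rceil,\qquad \ell=\lceil(\nu+\nu^{2/3})/p\rceil,
$$
$$
N=\lceil\nu\lambda/c\rceil,\qquad k_1=\nu-N,\qquad k_2=\lfloor\nu\Sigma/c\rfloor,\qquad k=k_1+k_2.
$$

*Encoding:* User 2 uses its bit to acknowledge each received packet in the next channel use. Two copies of the protocol run in the odd and even channel uses. Thus each acknowledgement arrives before the next packet of the same copy is due. A round of one copy has $\ell$ slots and an input $U\in\mathbb F_q^N$.

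1. During the preceding round, User 2 sends $k_2$ uniform field elements over the hidden return link. This is possible because $q^{k_2}\le\sigma^\ell$. An initial round carries no message.
2. User 1 sends independent uniform packets until $k_1$ of them have been acknowledged. Together with the $k_2$ elements, these form $K\in\mathbb F_q^k$.
3. Both users extend $K$ to a codeword $(K,L)$ of a systematic $[k+N,k]$ Reed–Solomon code. Such a code exists because $k+N\le q$ for large $q$.
4. User 1 repeats each coordinate of $U+L$ until it is acknowledged.

The round is cut off after $\ell$ slots, and it is padded with zero packets if it finishes early. The symbol in $[g]$ carries a separate part of the message.

*Decoding:* If the round is completed, User 2 subtracts $L$ and obtains $U$.

### B. Evaluation for code construction I

**Lemma 4.** *For fixed $g,\sigma,c$, the channel above satisfies $C_{\rm A}\ge\Gamma+\lambda-o(1)$ as $q\to\infty$.*

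*Proof:* See Appendix B. ∎

### C. The two-thirds bound

**Theorem 1.** *(a) Every separable TW-WC satisfies*
$$
C_{\rm A}\le\min\Bigl\{C_{\rm S},\ \Gamma+\tfrac23(C_{\rm S}-\Gamma+\Sigma)\Bigr\}.\tag{11}
$$
*(b) For all positive integers $g,\sigma$ and all reals $c,\epsilon>0$, there is a separable TW-WC with $\Gamma=\log g$, $\Sigma=\log\sigma$ and $C_{\rm S}=\Gamma+c$ for which $C_{\rm A}$ is within $\epsilon$ of the right-hand side of (11).*

*Proof:* Part (b) follows from Lemma 4 and part (a).

For part (a), fix a code of length $n$. Write $M=M_1$, and let
$$
F_t=(\omega_1,Y_1^t),\qquad G_t=(\omega_2,Y_2^t)
$$
be the users' views. For a random variable $O$, define
$$
\mathcal I_t(O):=H(Y_{2,t}|G_{t-1},O)-H(Y_{2,t}|X_{1,t},X_{2,t}).
$$
This quantity cannot increase when $O$ is enlarged. Put
$$
\begin{aligned}
e_t&=I(M;Z_t|G_{t-1},Z^{t-1}),& b_t&=I(M;Y_{2,t}|G_{t-1},Z^t),\\
r_t&=\mathcal I_t(M),& r'_t&=\mathcal I_t(M,Z^t).
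\end{aligned}
$$
By (3) and memorylessness,
$$
r'_t=I(F_t;Y_{2,t}|M,G_{t-1},Z^t),\qquad 0\le r'_t\le r_t.\tag{12}
$$
Informally, $r_t$ is the capacity spent at time $t$ on delivering something other than the message.

*Step 1: The capacity constraint.* Since $X_{2,t}$ is a function of $G_{t-1}$, we have $\mathcal I_t(\emptyset)\le I(X_{1,t};Y_{2,t}|X_{2,t})\le C_{\rm S}$. Hence
$$
I(M;G_n)=\sum_t[\mathcal I_t(\emptyset)-r_t]\le nC_{\rm S}-\sum_t r_t.\tag{13}
$$

*Step 2: Dependence balance given the message.* Define
$$
\Psi_t=I(F_t;G_t|M,Z^t),\qquad \Psi_t^-=I(F_{t-1};G_{t-1}|M,Z^t).
$$
Then $\Psi_0=0$. Since $M$ is a function of $F_{t-1}$, for $j\in\{t-1,t\}$ we have
$$
I(M;G_{t-1},Z^j)=I(M;Z^j)+I(F_{t-1};G_{t-1}|Z^j)-I(F_{t-1};G_{t-1}|M,Z^j).
$$
Subtract the identity for $j=t-1$ from the identity for $j=t$. By Lemma 2, the middle term does not increase. Therefore
$$
e_t\le I(M;Z_t|Z^{t-1})+\Psi_{t-1}-\Psi_t^-.\tag{14}
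$$
Next, the chain rule and (12) give
$$
\Psi_t=\Psi_t^-+I(Y_{1,t};G_{t-1}|F_{t-1},Z^t)+r'_t.
$$
The middle term here is at most
$$
H(Y_{1,t}|X_{1,t},Z_t)-H(Y_{1,t}|X_{1,t},X_{2,t},Z_t)\le\Sigma.
$$
Substitute this into (14), sum over $t$, and use $\Psi_n\ge0$. We obtain
$$
\sum_t e_t\le I(M;Z^n)+n\Sigma+\sum_t r'_t.\tag{15}
$$

*Step 3: Comparison of the two observations.* Given $(G_{t-1},Z^{t-1})$, the input $X_{2,t}$ is fixed, and $M-X_{1,t}-(Y_{2,t},Z_t)$ is a Markov chain. Thus (9) gives
$$
I(M;Y_{2,t}|G_{t-1},Z^{t-1})\le e_t+\Gamma.
$$
It follows that
$$
\begin{aligned}
b_t&=\mathcal I_t(Z^t)-r'_t\le \mathcal I_t(Z^{t-1})-r'_t\\
&=I(M;Y_{2,t}|G_{t-1},Z^{t-1})+\mathcal I_t(M,Z^{t-1})-r'_t\\
&\le e_t+\Gamma+r_t-r'_t.
\end{aligned}\tag{16}
$$

*Step 4: Combination.* The chain rule, (16), (15) and (12), in this order, give
$$
\begin{aligned}
I(M;G_n)&\le I(M;G_n,Z^n)=\sum_t(e_t+b_t)\\
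&\le2\sum_te_t+n\Gamma+\sum_t(r_t-r'_t)\\
&\le2I(M;Z^n)+2n\Sigma+n\Gamma+\sum_t(r_t+r'_t)\\
&\le2I(M;Z^n)+2n\Sigma+n\Gamma+2\sum_tr_t.
\end{aligned}
$$
Adding twice (13) eliminates the $r_t$:
$$
3I(M;G_n)\le n(2C_{\rm S}+\Gamma+2\Sigma)+2I(M;Z^n).\tag{17}
$$
By Fano's inequality, $nR_1\le I(M;G_n)+o(n)$. Now (13) and (17) give the two terms in (11). ∎

## V. Adaptive Coding without a Return Link

We turn to jamming channels. User 1 receives nothing, so keys cannot be sent to it and packets cannot be acknowledged. Any gain from adaptation must come from User 2's choice of jamming signal.

### A. Code construction II: repeating the received symbol

Let $q$ be a large integer, and put $h=\lceil\log q\rceil$ and $k=\lfloor q/h^2\rfloor$. An *address* is a $k$-element subset of $[q]$.

*Channel:* User 1's input is a table $x_1$ that assigns an element of $[q]$ to every address. User 2's input is a set $x_2\subseteq[q]$ with at most one element. The channel draws independent uniform addresses $J,J'$, forms $T=J'\cup x_2$, and outputs
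$$
Y_2=(J,x_1(J)),\qquad Z=(T,x_1|_T).\tag{18}
$$
Here $x_1|_T$ lists the entries at all addresses contained in $T$.

Eve thus always receives a sample of the same kind as User 2's, and User 2's input can only add entries to her view. The code below makes the added entries decoys that she cannot tell from the genuine sample.

*Encoding:* A round has two channel uses and an input $U\in[q]$. User 1 privately draws a uniform $h$-element set $\Lambda\subseteq[q]$.

1. User 1 sends a table whose entries are independent and uniform on $\Lambda$. User 2 sends $\emptyset$ and receives an entry $S\in\Lambda$.
2. User 1 sends a table with entry $U$ at every address disjoint from $\Lambda$. All other entries are independent and uniform on $[q]$. User 2 sends $\{S\}$.

*Decoding:* User 2 estimates $U$ by the entry it receives in the second use.

### B. Evaluation for code construction II

**Lemma 5.** *For all sufficiently large $q$, the channel (18) is a separable jamming channel with $\Gamma=0$, $C_{\rm S}=\log q$, and*
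$$
C_{\rm A}\ge\tfrac12C_{\rm S}-\log(C_{\rm S}+1)-3.
$$

*Proof:* *Step 1: Channel parameters.* Condition (5) is immediate. The probability of $Z=(T,f)$ is
$$
\mathbf 1\{x_1|_T=f\}\cdot\Pr\{J'\cup x_2=T\},
$$
which has the form (4). Also, $I(X_1;Y_2)=I(X_1;X_1(J)|J)\le\log q$, with equality for a uniformly chosen constant table.

Fix $x_2$ and any $P_{UX_1}$. Given $T$, the address $J'$ is independent of $(U,X_1)$. Hence
$$
I(U;Z)=I(U;Z,J')\ge I(U;J',X_1(J'))=I(U;Y_2).
$$
By (9), $\Gamma=0$.

*Step 2: User 2's uncertainty.* Let $U$ be uniform, and let $J_j,J'_j$ be the addresses drawn in use $j$ of the round. A uniform address meets $\Lambda$ with probability at most $hk/q\le1/h$. Fano's inequality gives
$$
H(U|\tilde Y)\le\log2+\frac{\log q}{h}\le\log2+1.\tag{19}
$$

*Step 3: Eve's uncertainty.* Let $S'\in\Lambda$ be the entry that Eve receives in the first use. Define the event
$$
\mathcal G=\{S\ne S',\ J'_2\cap\Lambda=\emptyset\}.
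$$
There are at least $q$ addresses, so $\Pr\{S=S'\}\le1/q+1/h$. Thus $\Pr\{\mathcal G\}\ge1-3/h$.

On $\mathcal G$, the set $T=J'_2\cup\{S\}$ has $k+1$ elements and does not contain $S'$. Given $J'_1$, the law of $(\Lambda,S,S',J'_2)$ is invariant under permutations of $[q]$, and so is the event $\mathcal G$. A transposition of two elements of $T$ fixes both $T$ and $S'$. Therefore, given $\mathcal G$ and $(J'_1,S',T)$, the element $S$ is uniform on $T$. The input $U$ is independent of all these variables.

The rest of Eve's view consists of the entries $N_v$ at the addresses $T\setminus\{v\}$, for $v\in T$. The entry $N_S$ equals $U$, because $T\setminus\{S\}=J'_2$ avoids $\Lambda$. Every other address contains $S\in\Lambda$, so the other $k$ entries are independent and uniform.

Consequently, the posterior probability of $U=u$ is the fraction of these $k+1$ entries that equal $u$. The number of entries equal to $U$ has mean $1+k/q$. By Jensen's inequality,
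$$
H(U|\tilde Z,\mathcal G)=\mathbb E\Bigl[\log\frac{k+1}{\#\{v:N_v=U\}}\Bigm|\mathcal G\Bigr]\ge\log\frac{k+1}{1+k/q}\ge\log\frac q{2h^2}.
$$
Since conditioning on the indicator of $\mathcal G$ cannot increase entropy,
$$
H(U|\tilde Z)\ge\Bigl(1-\frac3h\Bigr)\log\frac q{2h^2}\ge\log\frac q{2h^2}-3.\tag{20}
$$

*Step 4: The rate.* Independent rounds form a memoryless channel. By (6), (19) and (20),
$$
C_{\rm A}\ge\tfrac12\log q-\log h-\log2-2.
$$
The claim follows from $h\le C_{\rm S}+1$. ∎

### C. The one-half bound

**Theorem 2.** *(a) Every separable jamming channel with $\Gamma=0$ satisfies*
$$
C_{\rm A}\le \tfrac12C_{\rm S}.
$$
*(b) For every sufficiently large integer $q$, there is such a channel with $C_{\rm S}=\log q$, $C_{\rm N}=R_{\rm K}=0$, and $C_{\rm A}\ge\frac12C_{\rm S}-\log(C_{\rm S}+1)-3$.*

*Proof:* Part (b) follows from Lemmas 3 and 5.

For part (a), fix a code of length $n$, and abbreviate
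$$
M=M_1,\quad X=X_1^n,\quad S=X_2^n,\quad Y=Y_2^n,\quad Z=Z^n,\quad G=(\omega_2,Y).
$$
Let $W_{\rm B}$ be the $n$-fold channel from $X$ to $Y$. Let $W_s$ be the $n$-fold channel from $X$ to $Z$ when $S=s$.

Since $Y_1$ is constant and (5) holds, $Y$ is the output of $W_{\rm B}$ on $X$, and $\omega_2$ is independent of $(M,X,Y)$. The sequence $S$ is a function of $G$. Given $(M,X,G)$, the output $Z$ has law
$$
W_S(z|X)=\alpha(z,X)\,\beta(z,S),
$$
where $\alpha$ and $\beta$ now denote products over the $n$ uses.

For a law $P$ of $X$, write $PW$ for its output law under a channel $W$. Put $\alpha_P(z)=\sum_xP(x)\alpha(z,x)$, so that
$$
PW_s(z)=\alpha_P(z)\,\beta(z,s).\tag{21}
$$

*Step 1: A divergence inequality.* For every $s$ and all laws $P\ll Q$,
$$
D(PW_{\rm B}\|QW_{\rm B})\le D(PW_s\|QW_s).\tag{22}
$$
This is the divergence form of the less noisy order [22]. To derive it, apply (8) with $\Gamma=0$ to a binary $U$ that selects $P$ with probability $\delta$ and $Q$ otherwise. Then divide by $\delta$ and let $\delta\to0$.

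*Step 2: Three laws of the codeword.* Let
$$
P_0=P_X,\qquad P_1=P_{X|M},\qquad P_2=P_{X|M,G}.
$$
The last two are random, and $P_2\ll P_1\ll P_0$ almost surely. Given $(M,G)$, the output $Z$ has law $P_2W_S$. The factor $\beta$ in (21) cancels from likelihood ratios, so for $j=0,1$,
$$
\mathbb E\log\frac{\alpha_{P_2}(Z)}{\alpha_{P_j}(Z)}=\mathbb E\,D(P_2W_S\|P_jW_S).\tag{23}
$$
For $j=1$, data processing bounds (23) above by
$$
\mathbb E\,D(P_2\|P_1)=I(X;G|M)=I(X;Y|M).
$$
For $j=0$, we use (22), convexity of the divergence, and $P_1=\mathbb E[P_2|M]$. They bound (23) below by
$$
\mathbb E\,D(P_2W_{\rm B}\|P_0W_{\rm B})\ge\mathbb E\,D(P_1W_{\rm B}\|P_0W_{\rm B})=I(M;Y).
$$
Subtracting the case $j=1$ from the case $j=0$ gives
$$
\mathbb E\log\frac{\alpha_{P_1}(Z)}{\alpha_{P_0}(Z)}\ge I(M;Y)-I(X;Y|M).\tag{24}
$$

*Step 3: A posterior that ignores the jamming.* For every $z$ of positive probability,
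$$
\pi(m|z):=P_M(m)\,\alpha_{P_{X|M=m}}(z)/\alpha_{P_0}(z)
$$
is a probability distribution in $m$. By Gibbs' inequality, the left-hand side of (24) satisfies
$$
H(M)+\mathbb E\log\pi(M|Z)\le I(M;Z).
$$

*Step 4: Combination.* We have $I(X;Y|M)=I(X;Y)-I(M;Y)\le nC_{\rm S}-I(M;Y)$. Together with (24) and Step 3, this gives
$$
2I(M;Y)\le nC_{\rm S}+I(M;Z).
$$
Finally, Fano's inequality gives $nR_1\le I(M;G)+o(n)=I(M;Y)+o(n)$. ∎

### D. Code construction III: a non-separable eavesdropper

Fix an integer $m\ge1$ and a prime $q\ge11$, and put $d=2m+4$. An affine function on $\mathbb F_q^d$ is written as
$$
f(s)=\langle a,s\rangle+w,\qquad a=(u,v)\in\mathbb F_q^m\times\mathbb F_q^{m+4},\quad w\in\mathbb F_q.
$$

*Channel:* User 1 sends a pair $(f,f^+)$ of affine functions. The symbols $a,u,v,w$ refer to $f$. User 2 sends a point $(s,\zeta)\in\mathbb F_q^d\times\mathbb F_q$. The channel draws independent uniform vectors $\xi,\xi'\in\mathbb F_q^d$ and an independent uniform $(m+4)\times m$ matrix $\Phi$. The output $Y_1$ is constant, and
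$$
\begin{aligned}
Y_2&=\bigl(u,\ \xi,\ f^+(\xi)\bigr),\\
Z&=\bigl(\xi',\ f^+(\xi'),\ \Phi,\ \Phi u+v,\ a+s,\ \tilde u\bigr).
\end{aligned}\tag{25}
$$
Here $\tilde u$ is an erasure if $f(s)=\zeta$, and $\tilde u=u$ otherwise. To hide $u$, User 2 must therefore name a point on the graph of $f$.

*Encoding:* The message is $(u_1,\ldots,u_n)$. User 1 forms $f_1,\ldots,f_n$ by choosing all $v_t$ and $w_t$ independently and uniformly, and sets $f_0=f_{n+1}=0$. At time $t=0,\ldots,n$, it sends $(f_t,f_{t+1})$.

User 2 sends $(0,0)$ at time $0$. At each time $t\ge1$, it sends the point $(\xi_{t-1},f_t(\xi_{t-1}))$ that it has just received.

*Decoding:* User 2 reads $u_t$ from its output at time $t$.

### E. Evaluation for code construction III

When the inputs are independent, Eve can almost always recover $u$.

**Lemma 6.** *For one use of (25) with independent inputs, $H(u|Z)\le 4(m+1)(\log q)/q$.*

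*Proof:* See Appendix C. ∎

**Theorem 3.** *For every $m\ge1$ and every prime $q\ge11$, the channel (25) is a jamming channel with $C_{\rm S}=(m+1)\log q$ and*
$$
\max\{\Gamma,\ C_{\rm N},\ R_{\rm K}\}\le\frac{4C_{\rm S}}q,\qquad C_{\rm A}\ge\frac m{m+1}\,C_{\rm S}.
$$
*The lower bound is achieved with zero error and perfect secrecy.*

*Proof:* *Step 1: Shannon capacity.* Condition (5) holds because $\xi$ is independent of $(\xi',\Phi)$. Given $\xi$, the output $Y_2$ takes at most $q^{m+1}$ values, and a uniform input makes them equally likely. This gives $C_{\rm S}$.

*Step 2: Independent inputs.* Let $P\in\mathcal Q^{(n)}$. Then $A(P)=I(V_1;Y_2^n)$. Replacing every $\xi_t$ by $\xi'_t$ preserves the joint law of $(V_1,Y_2^n)$ and turns $Y_2^n$ into a function of $(u^n,Z^n)$. By Lemma 6,
$$
A(P)-C(P)\le H(u^n|Z^n)\le\sum_tH(u_t|Z_t)\le 4nC_{\rm S}/q.
$$
This bounds $\Gamma$, and it bounds $C_{\rm N}$ through (7). It also bounds $R_{\rm K}$, since $B(P)=0$ and $E(P)\ge C(P)$.

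*Step 3: The adaptive code.* Decoding is always correct, and every $\tilde u_t$ is erased. Apart from constants and the variables $\xi'_t,\Phi_t$, Eve observes the triples
$$
\bigl(\Phi_tu_t+v_t,\ \ \langle a_t,\xi'_{t-1}\rangle+w_t,\ \ a_t+\xi_{t-1}\bigr),\qquad t=1,\ldots,n.
$$
Fix the message and all the $\xi'_t$ and $\Phi_t$. The $t$-th triple is then a bijective function of $(v_t,w_t,\xi_{t-1})$. The triples are therefore independent and uniform, whatever the message. The leakage is zero, and the rate $\frac n{n+1}m\log q$ tends to $m\log q$. ∎

## VI. Comparisons among the Bounds

The following table summarizes the three families. The entries for $C_{\rm A}$ hold as $q\to\infty$, with the other parameters fixed.

| Channel | $C_{\rm N}$ | $R_{\rm K}$ | $C_{\rm A}$ |
|---|---|---|---|
| I: separable, return link | $\Gamma$ | at most $\Gamma+\Sigma$ | right-hand side of (11), up to $o(1)$ |
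| II: separable, no return link | $0$ | $0$ | $\frac12C_{\rm S}-O(\log C_{\rm S})$ |
| III: non-separable, no return link | $o(1)$ | $o(1)$ | at least $\frac m{m+1}C_{\rm S}$ |

### A. Inner bounds

In family I with $g,\sigma\ge2$, take $V_1=X_1$ uniform, let $V_2$ be User 2's hidden symbol, also uniform, and hold User 2's bit constant. This distribution satisfies the strict feasibility conditions of [11]. The key-exchange region of [11] then reaches $\min\{C_{\rm S},\Gamma+\Sigma\}$, and by Lemma 3 it reaches no further. The gap in the first row thus occurs within the stated domain of that region.

In families II and III, we have $R_2=0$, and User 1 has nothing to adapt to. The whole gain comes from User 2's adaptation, and it is a gain in sum-rate. Hence the two structural properties found in [11], that User 2 need not adapt and that adaptation leaves the sum-rate unchanged, do not extend from their scheme to the capacity region.

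**Corollary 1.** *For every $\epsilon>0$, there is a jamming channel with $\Gamma,C_{\rm N},R_{\rm K}\le\epsilon$, $C_{\rm S}\ge1/\epsilon$, and $C_{\rm A}\ge(1-\epsilon)C_{\rm S}$. In particular, hypothesis (4) cannot be removed from Theorem 1(a).*

*Proof:* In Theorem 3, choose $m\ge1/\epsilon$ and then $q$ sufficiently large. The channel satisfies (3) and has $\Sigma=0$, so it violates (11) when $\epsilon$ is small. ∎

### B. Outer bounds

The bound of [13, Theorem 1] is
$$
R_1\le\max_{P_{X_1X_2}}\min\bigl\{I(X_1;Y_2),\ I(X_1;Y_2|Z,X_2)+I(X_2;Y_1,Z|X_1)\bigr\}.
$$
On family I with $g=\sigma=1$, a uniform packet makes its right-hand side at least $(1-p)C_{\rm S}$. On family II, a uniform table and $X_2=\emptyset$ make it at least $\bigl(1-\binom qk^{-1}\bigr)C_{\rm S}$. In both cases that bound is asymptotic to $C_{\rm S}$, whereas Theorems 1 and 2 give the correct fractions $2/3$ and $1/2$.

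## VII. Conclusion

For separable TW-WCs, we found a sharp upper bound on User 1's adaptive secrecy capacity in terms of $C_{\rm S}$, $\Gamma$ and $\Sigma$. When $\Gamma=0$ and the return link is public, the inner bounds of [11] give no secret rate, and the largest attainable fraction of the Shannon capacity is two thirds. When $\Gamma=0$ and User 2 is heard only by Eve, it is one half. Both fractions are suprema, approached as the alphabets grow. For non-separable channels, the fraction can approach one while the non-adaptive secrecy capacity approaches zero.

Two cases remain open. We have not determined the best bound for separable jamming channels with $\Gamma>0$. We also do not know whether a non-separable jamming channel with $C_{\rm N}$ exactly zero can exceed one half.

## Appendix A: Proof of Lemma 2

It suffices to argue for each value of $O$. Let $P$ be the law of $(F,G,Z)$. Let $Q$ be the law obtained by drawing $F$ and $G$ independently from their marginals and applying the same channel. The chain rule for divergence gives
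$$
I(F;G)=D(P\|Q)\ge\sum_zP_Z(z)\,D(P_{FG|Z=z}\|Q_{FG|Z=z}).
$$
By (4), each $Q_{FG|Z=z}$ is a product distribution. Mutual information is the least divergence from the joint law to a product distribution, so the sum is at least $I(F;G|Z)$. ∎

## Appendix B: Proof of Lemma 4

Let $U$ be uniform. All asymptotic statements are for $q\to\infty$. Note that $p\nu=O(1)$ and $\ell=(1+o(1))\nu/p$.

Without the cutoff, the length of a round is a sum of $\nu$ independent geometric variables. It has mean $\nu/p$ and variance at most $\nu/p^2$. By Chebyshev's inequality, the cutoff occurs with probability at most $\nu^{-1/3}$. This event is independent of $U$ and known to User 2. Hence
$$
I(U;\tilde Y)\ge(1-\nu^{-1/3})N\log q.\tag{26}
$$

To bound the leakage, give Eve her view of the round without the cutoff. Let $\Delta$ be the number of coordinates of $(K,U+L)$ that she receives. She receives each of the $k_1$ acknowledged key packets with probability $p$. She receives each repeated packet at least once with probability
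$$
1-\sum_{j\ge1}p(1-p)^{j-1}(1-p)^j=\frac1{2-p}.
$$
These $\nu$ events are independent. Thus $\mathbb E\Delta=N/2+O(1)$ and $\operatorname{Var}\Delta\le\nu$.

The inequality $\lambda\le\frac23(c+\Sigma)$ is equivalent to $c+\Sigma-\lambda\ge\lambda/2$. Hence $k\ge N/2-O(1)$, and so $\mathbb E(\Delta-k)^+=O(\sqrt\nu)$.

Now condition on both erasure patterns. They are independent of $(U,K)$ and determine the acknowledgements. The unacknowledged packets of the key phase are also independent of $(U,K)$. Eve's remaining view consists of $\Delta$ coordinates of $(K,L)+(0,U)$, and has entropy at most $\Delta\log q$. Any $k$ coordinates of the Reed–Solomon codeword are independent and uniform, so given $U$ this view has entropy $\min\{\Delta,k\}\log q$. Therefore
$$
I(U;\tilde Z)\le\mathbb E(\Delta-k)^+\log q=O(\sqrt\nu)\log q.\tag{27}
$$

The return-link keys are independent across rounds and hidden from Eve, so the rounds form a memoryless channel. By (6), (26) and (27), the packets carry a secret rate of at least
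$$
(1-o(1))\,\frac{N\log q}{\ell}=\lambda-o(1).
$$
The hidden forward symbol adds $\log g=\Gamma$. ∎

## Appendix C: Proof of Lemma 6

Let $\mathcal L_1$ be the set of values of $a$ with probability greater than $q^{-m-3}$. Define $\mathcal L_2$ in the same way for $s$. From her output, Eve forms the list
$$
\mathcal L=\mathcal L_1\cup\{(a+s)-s':s'\in\mathcal L_2\},\qquad|\mathcal L|\le2q^{m+3}.
$$
If $\tilde u$ is not erased, she outputs it. Otherwise she looks for $(u',v')\in\mathcal L$ with $\Phi u'+v'=\Phi u+v$ and outputs $u'$. She guesses arbitrarily if there is no such element. An error requires one of two events.

The first event is that some $(u',v')\in\mathcal L$ with $u'\ne u$ passes the test. The matrix $\Phi$ is independent of $(a,s)$, so each such element passes with probability $q^{-m-4}$. This event has probability at most $2/q$.

The second event is that $a\notin\mathcal L_1$, $s\notin\mathcal L_2$ and $f(s)=\zeta$. Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. By independence of the inputs, this event has probability
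$$
\frac1q\sum_{j\in\mathbb F_q}\ \sum_{a,s}\phi_j(a)\,\psi_j(s)\,\chi(j\langle a,s\rangle),
$$
where
$$
\phi_j(a)=\mathbf 1\{a\notin\mathcal L_1\}\sum_wP(a,w)\chi(jw),\qquad
\psi_j(s)=\mathbf 1\{s\notin\mathcal L_2\}\sum_\zeta P(s,\zeta)\chi(-j\zeta).
$$
The term $j=0$ contributes at most $1/q$. By the definition of the lists, $\|\phi_j\|_2^2$ and $\|\psi_j\|_2^2$ are at most $q^{-m-3}$. For $j\ne0$, the matrix $[\chi(j\langle a,s\rangle)]$ is $q^{d/2}=q^{m+2}$ times a unitary matrix. Each inner sum with $j\ne0$ therefore has modulus at most $1/q$. The second event has probability at most $2/q$.

The error probability is thus at most $4/q<1/2$. The binary entropy satisfies $h_2(x)\le x\log(e/x)$, so Fano's inequality gives
$$
H(u|Z)\le\frac4q\log\frac{eq}4+\frac4q\,m\log q\le\frac{4(m+1)\log q}q.\qquad∎
$$
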